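# Corrector-Free Straight Steps in the Parabolic Target Space and a Max-Norm Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parabolic target-following methods for linear optimization take straight steps in a neighbourhood of Euclidean type, with the target moving along a ray. We ask how many steps are needed if the targets may be chosen freely. For a fixed neighbourhood size $\tau\le1$, and for steps that change the mean residual by at most a factor of two, we determine this number for every problem and every strictly feasible starting point. It equals an explicit max-norm distance, up to a factor $O(\sqrt{\ln n})$ and a halving of the accuracy. The upper bound is attained by polygons all of whose vertices are exact centres, so no corrector is needed. They come from a nonlinear randomized rounding argument. On some problems $O(\sqrt{\ln n})$ steps then suffice where the greedy method needs $\Omega(n^{1/4})$. We also show that from badly centred starting points no choice of targets and straight steps improves the known worst-case bound. The results count steps; they do not improve the worst-case running time of linear optimization.

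**Key words.** Linear optimization, parabolic target space, universal tangent direction, straight-line complexity, randomized rounding.

## 1. Introduction

The number of iterations of an interior-point algorithm (IPA) is often a geometric quantity. For short steps it is a Riemannian length, and Nesterov and Todd [12] showed that the distance between the primal-dual central points with parameters $\mu_0>\mu_1$ has order $\sqrt n\ln(\mu_0/\mu_1)$ for every problem. For long steps in a Euclidean neighbourhood of the central path, as in [9], the relevant quantity is the curvature integral
$$\int_{\mu_1}^{\mu_0}\|\mu\,x'(\mu)s'(\mu)\|^{1/2}\,\frac{d\mu}{\mu}\tag{1.1}$$
of Sonnevend, Stoer and Zhao [13, 16]. Counting the segments of polygons near the central path later gave exponential lower bounds [1] and a method that is optimal up to a factor polynomial in $n$ [2].

Nesterov's *parabolic target space* (PTS) [10] replaces the central path by a surface of centres, indexed by a target $w=(v_0,v)$. Every strictly feasible point is a centre for some target. E.-Nagy, Illés, Nesterov and Rigó [5] introduced the *universal tangent direction* to this surface. It is defined for any motion $\Delta w$ of the target, but their method, which we call the *greedy IPA*, uses only $\Delta w=-w$. Related methods were developed in [6, 7, 11].

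Our question comes from formula (4.7) of [5]. Up to a multiple of the all-one vector, the quadratic error of a step is
$$\Delta x\Delta s-(\Delta v)^2.\tag{1.2}$$
The first term is responsible for (1.1). The second has no counterpart in classical IPAs. *Can the target be moved so that (1.2) becomes harmless, and how many straight steps are then needed?*

We show that all coordinates of (1.2) can be made equal at every step, while the iterates shadow an arbitrary strictly feasible curve. The number of steps is $O(\sqrt{\ln n})$ per unit of length in the norm
$$\|\Delta u\|_u=\frac12\max_{1\le i\le n}\max\left\{\Big|\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}\Big|,\ \sqrt{\frac{x_is_i}{\min_jx_js_j}}\,\Big|\frac{\Delta x_i}{x_i}-\frac{\Delta s_i}{s_i}\Big|\right\}.\tag{1.3}$$
Conversely, a step inside the neighbourhood has bounded length in this norm if it changes the mean residual by a bounded factor. This gives the two-sided estimate of Theorem 5.6. Along the central path, it replaces the Euclidean norm in (1.1) by the maximum norm, at the cost of a factor $O(\sqrt{\ln n})$.

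Three ideas are borrowed. Replacing a curve by a zigzag in admissible directions is the principle of convex integration [8]. Random signs with discrepancy $O(\sqrt{\ln n})$ are standard for linear systems [14], and random steps near the central path were used, for a different purpose, in [4]. The lower bound uses Thompson's metric [15] on $2\times2$ matrices. The difficulty here is that the signs enter a nonlinear system which must be solved exactly, and that the zigzag must not drift.

Section 2 recalls the PTS framework, and Section 3 introduces the distance and the special segments. The construction is described in Section 4 and analysed in Section 5. Section 6 contains consequences and examples.

Products, quotients and roots of vectors are componentwise. The all-one vectors of $\mathbb R^n$ and $\mathbb R^{n+1}$ are $e$ and $\bar e$. We write $\|\cdot\|$ for the Euclidean and the spectral norm. Constants in $O(\cdot)$ are absolute unless stated otherwise.

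## 2. Problem formulation

For $A\in\mathbb R^{m\times n}$ of rank $m$, consider the pair
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$
Let $\mathcal F^+\ne\emptyset$ be the set of feasible $u=(x,y,s)$ with $x,s>0$, and put $\xi(u)=\min_ix_is_i$. The gap $x^Ts=c^Tx-b^Ty$ is affine on $\mathcal F^+$.

For $z=(u,w)$ with $w=(v_0,v)\in\mathbb R\times\mathbb R^n$, the residuals and their mean are
$$r_0=v_0-x^Ts,\qquad r_i=x_is_i-v_i^2\quad(1\le i\le n),\qquad \rho=\frac{v_0-\|v\|^2}{n+1}.$$
The set $\mathcal F_z^+=\{z:u\in\mathcal F^+,\ r>0\}$ is convex, because $r_0$ is affine and $r_i>0$ says that
$$Z_i=\begin{pmatrix}x_i&v_i\\v_i&s_i\end{pmatrix}$$
is positive definite. With $h=r/\rho$, the proximity measure and the neighbourhood of [5] are
$$\Psi(z)=-\sum_{i=0}^n\ln h_i=\sum_{i=0}^n(h_i-1-\ln h_i),\qquad \mathcal N_\Psi(\tau)=\{z\in\mathcal F_z^+:\Psi(z)\le\tau\}.$$
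We assume $0<\tau\le1$ throughout; the experiments in [5] use $\tau=1$. Elementary estimates of $t-1-\ln t$ give
$$z\in\mathcal N_\Psi(1)\ \Longrightarrow\ \tfrac17\le h_i\le\tfrac72,\quad r_i\le25r_j,\quad\|h-\bar e\|\le3,\tag{2.1}$$
$$h\ge\tfrac13\bar e\ \Longrightarrow\ \Psi\le\|h-\bar e\|^2.\tag{2.2}$$

A point with $\Psi=0$ is a *centre*. For $u\in\mathcal F^+$ and $0<\varrho\le\xi(u)$, the choice
$$v=\sqrt{xs-\varrho e},\qquad v_0=x^Ts+\varrho$$
gives a centre $z(u,\varrho)$ with $\rho=\varrho$. The greedy IPA starts at $z(u^0,\xi(u^0))$. It reaches gap $\varepsilon$ in
$$O\Big(\sqrt n\ln\frac{\mu^*}{\varepsilon}\Big)\tag{2.3}$$
steps, where $\mu^*$ is the initial value of $v_0^2/(v_0-\|v\|^2)$ [5, Theorem 5.8].

We model a method with straight steps by the polygon through its iterates. The next lemma shows that this model covers the greedy IPA.

**Lemma 2.1.** *The polygon of the greedy IPA lies in $\mathcal N_\Psi(1)$.*

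*Proof.* On a corrector segment, $\Psi$ is convex and its final value does not exceed its initial one.

Parametrize a predictor segment by $t\in[0,1]$. By Lemmas 5.3 and 5.5 and inequality (5.13) of [5], we have $h(0)\ge\frac23\bar e$ and $\|h(0)-\bar e\|\le\frac12$, and $r-\rho\bar e$ is affine in $t^2$. Since $\rho$ is concave, $1-t^2\le2(1-t)$ and $t^2\le t$, the vector $h(t)$ is a convex combination of $\bar e$, $2h(0)-\bar e$ and $h(1)$. As a function of $h$, $\Psi$ is convex. It is at most $1$ at these three vectors, by (2.2) in the second case. ∎

## 3. A max-norm distance and balanced segments

Call a polygon *moderate* if the values of $\rho$ at consecutive vertices differ by a factor of at most two. For $u^0\in\mathcal F^+$ and $\varepsilon>0$, we compare two quantities:

- $N_\tau(u^0,\varepsilon)$ is the least number of segments of a moderate polygon in $\mathcal N_\Psi(\tau)$ that starts at $(u^0,w)$, for some $w$, and ends with gap at most $\varepsilon$.
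- $\mathcal D(u^0,\varepsilon)$ is the infimum of the lengths $\int\|\dot u\|_u\,dt$, in the norm (1.3), of piecewise smooth curves in $\mathcal F^+$ from $u^0$ to a point with gap at most $\varepsilon$.

The second quantity involves neither targets nor a neighbourhood.

On a segment from $z$ to $z'=z+\Delta z$, we have for $1\le i\le n$
$$r_i(z+\alpha\Delta z)=(1-\alpha)r_i(z)+\alpha r_i(z')+\alpha(1-\alpha)(\Delta v_i^2-\Delta x_i\Delta s_i).\tag{3.1}$$
A segment between two centres is *balanced* if $(\Delta v)^2-\Delta x\Delta s$ is a multiple of $e$. Then $r_1=\dots=r_n$ on the whole segment. In particular, $s\Delta x+x\Delta s-2v\Delta v$ is a multiple of $e$. Thus $(\Delta u,\Delta v)$, completed by a suitable $\Delta v_0$, is a universal tangent direction in the sense of [5, (4.6)].

**Lemma 3.1.** *Let $z,z'$ be centres with $\rho\ge\varrho$ at both. Suppose that*
$$(\Delta v)^2-\Delta x\Delta s=\vartheta e+f,\qquad|\vartheta|+\|f\|\le\sqrt\tau\,\varrho.$$
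*Then $[z,z']\subset\mathcal N_\Psi(\tau)$.*

*Proof.* By (3.1), $r(z+\alpha\Delta z)$ differs from a multiple of $\bar e$ by $\alpha(1-\alpha)(-\vartheta,f)$. Hence $\|r-\rho\bar e\|\le\sqrt\tau\varrho/4$. By concavity, $\rho\ge\varrho$ on the segment, and (2.2) applies. ∎

The dimension does not appear in this lemma, although $\|\vartheta e\|=|\vartheta|\sqrt n$.

## 4. A corrector-free scheme

We follow a given curve in stages of $T=11$ balanced segments. Put $\ell_1=5$, $\ell_2=\dots=\ell_T=1$, and
$$\Lambda=C_0\sqrt{\ln(n+1)},\qquad\gamma=\lambda\tau^{1/4},\qquad\iota=\frac{\lambda^2\gamma}{\Lambda},\qquad\varrho(u)=\frac{\lambda^2}{\Lambda^2}\,\xi(u).\tag{4.1}$$
Here $C_0$ is the constant of Lemma 5.2, for which $\Lambda\ge10$, and $\lambda>0$ is a sufficiently small absolute constant.

Fix a *guide point* $\hat u\in\mathcal F^+$. Let $p=\sqrt{\hat x\hat s}$, $d=\sqrt{\hat x/\hat s}$, $D=\operatorname{Diag}(d)$ and $\varrho=\varrho(\hat u)$. Define local coordinates $(\sigma,\eta)$ by
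$$x=d\big(p+\gamma\sqrt\varrho\,(\sigma+\eta)\big),\qquad s=\big(p+\gamma\sqrt\varrho\,(\sigma-\eta)\big)/d.\tag{4.2}$$
Let $R$ be the orthogonal reflection in the subspace $\ker(AD)$. The linear constraints say that $\sigma+\eta$ lies in this subspace and that $\sigma-\eta$ is orthogonal to it. Equivalently, $\sigma=R\eta$.

We say that $z$ is *attached* to $\hat u$ if $z=z(u,\varrho(\hat u))$ and the coordinates of $u$ satisfy $\|\sigma\|_\infty\le2\Lambda$ and $\|\eta\|_\infty\le\frac72$.

A stage starts at a centre $z^0$ attached to the previous guide point. Let $(\sigma^0,\eta^0)$ be its coordinates with respect to $\hat u$. We look for centres $z^j=z(u^j,\varrho)$ with coordinates $(\sigma^j,\eta^j)$, $1\le j\le T$. Put
$$\varphi_i^j=(\sigma_i^j-\sigma_i^{j-1})^2-\frac{(v_i^j-v_i^{j-1})^2}{\gamma^2\varrho}.$$
This quantity depends only on coordinates with index $i$. On the $j$-th segment,
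$$(\Delta v)^2-\Delta x\Delta s=\gamma^2\varrho\,\big((\eta^j-\eta^{j-1})^2-\varphi^j\big).$$
Therefore all segments are balanced, with $\vartheta=\ell_j^2\gamma^2\varrho$, if for some signs $\chi_i^j\in\{-1,1\}$
$$\eta_i^j=\eta_i^{j-1}+\chi_i^j\sqrt{\ell_j^2+\varphi_i^j},\qquad\sigma^j=R\eta^j.\tag{4.3}$$

---
**Algorithm 4.1** Corrector-free tracing of a curve

**Require:** $\tau\in(0,1]$ and a piecewise smooth curve in $\mathcal F^+$ starting at $u^0$.

1. Cut the curve into the least number of arcs of length at most $\iota$. Set $z:=z(u^0,\varrho(u^0))$.
2. **For** the endpoint $\hat u$ of each arc in turn, perform a *stage*:
   - With $z^0=z$, find signs and a solution of (4.3) such that $\|\sigma^j\|_\infty\le2\Lambda$ and $\|\eta^j\|_\infty\le20$ for $1\le j\le T$, and $\|\eta^T\|_\infty\le\frac72$.
   - Move along $z^0,z^1,\dots,z^T$ and set $z:=z^T$.
---

## 5. Complexity analysis

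The main task is to show that every stage can be performed. The terms $\varphi_i^j$ will be small, so each $\eta_i$ nearly makes a walk with steps $\pm\ell_j$. The walks must end near zero, and every coordinate of $R\eta^j$ must stay small.

### 5.1. Choice of the signs

For $a\in[-4,4]$, let $\Pi(a)\subset[-19,19]^T$ be the set of walks $\pi^j=a+\sum_{l\le j}\chi^l\ell_l$, $1\le j\le T$, with $\chi^l=\pm1$ and $|\pi^T|\le3$. The first lemma shows that the means of such walks can be adjusted independently at all times.

**Lemma 5.1.** *The convex hull of $\Pi(a)$ contains $[-\frac1{25},\frac1{25}]^T$.*

*Proof.* Given $\beta$ in this cube, we construct a random walk in $\Pi(a)$ with mean $\beta$. Choose $\chi^1$ with mean $(\beta^1-a)/5$. Then $\pi^1-\beta^1$ has mean zero and absolute value at most $9+\frac1{25}$. Given $\chi^1$, put
$$q^j=\beta^j-\beta^{j-1}-\frac{\pi^1-\beta^1}{10}\in[-1,1],\qquad2\le j\le T.$$
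Consider the part of $[-1,1]^{10}$ where the coordinate sum lies between two consecutive even integers. All its vertices are sign vectors. So we can choose $(\chi^2,\dots,\chi^T)$ with conditional mean $q$ and with sum within $2$ of $\sum_jq^j=\beta^T-\pi^1$. Then $|\pi^T-\beta^T|\le2$ and $\mathbb E\pi=\beta$. ∎

We use the following concentration inequality [3, Theorem 6.7]. Let $Y$ be a function of independent random variables, and let $Y_i$ be its infimum over the $i$-th variable. If $\sum_i(Y-Y_i)^2\le V$ everywhere, then
$$\mathbb P(Y-\mathbb EY>t)\le\exp\big(-t^2/(2V)\big),\qquad t>0.\tag{5.1}$$

Below, $\eta_i=(\eta_i^1,\dots,\eta_i^T)$ is the $i$-th block of $\eta$, and similarly for $\sigma$.

**Lemma 5.2.** *There are absolute constants $\delta\in(0,\frac1{25T}]$ and $C_0$ with the following property. Let $R$ be an orthogonal $n\times n$ matrix, and let $a_1,\dots,a_n\in[-4,4]$. For each $i$ and $\pi_i\in\Pi(a_i)$, let $g_{i,\pi_i}:\mathbb R^{2T}\to\mathbb R^T$ be a $C^2$ map whose value and first two derivatives are bounded in norm by $\delta$. Then there are $\pi_i\in\Pi(a_i)$ and $\sigma,\eta$ such that*
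$$\eta_i=\pi_i+g_{i,\pi_i}(\sigma_i,\eta_i),\qquad\sigma^j=R\eta^j,\qquad\|\sigma^j\|_\infty\le C_0\sqrt{\ln(n+1)}.$$

*Proof.* Let $U\eta=(\sigma_i,\eta_i)_{i\le n}$ with $\sigma^j=R\eta^j$, so that $\|U\|=\sqrt2$. For $\pi=(\pi_1,\dots,\pi_n)$, let $g_\pi$ act on block $i$ by $g_{i,\pi_i}$. The map $\eta\mapsto\pi+g_\pi(U\eta)$ is a contraction. Denote its fixed point by $\eta(\pi)$.

*Sensitivity.* Fix $\pi$. For each $i$, let $\pi^{(i)}$ be any choice that differs from $\pi$ at most in block $i$. Put $\zeta=U\eta(\pi)$ and $M^i=U\eta(\pi^{(i)})-\zeta$. Then
$$\eta(\pi^{(i)})-\eta(\pi)=E^i+g_\pi(\zeta+M^i)-g_\pi(\zeta),\tag{5.2}$$
where
$$E^i=\pi^{(i)}-\pi+(g_{\pi^{(i)}}-g_\pi)(\zeta+M^i).$$
The vector $E^i$ is supported in block $i$ and has norm at most $C_1=40\sqrt T$. Hence $\|M^i\|\le\sqrt2(C_1+\delta\|M^i\|)$, which gives $\|M^i\|\le2C_1$.

Write the last difference in (5.2) as $JM^i+Q^i$, where $J$ is the derivative of $g_\pi$ at $\zeta$. Note that $J$ does not depend on $i$. We have $\|J\|\le\delta$, and $\|Q^i_k\|\le\delta\|M^i_k\|^2$ for each block $k$. The matrices with these columns satisfy
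$$M=U(E+JM+Q).$$
The columns of $E$ are orthogonal, so $\|E\|\le C_1$. The norm of $Q$ is at most that of the $n\times n$ matrix $(\|Q_k^i\|)_{k,i}$. Its column sums are at most $4\delta C_1^2$, and its row sums are at most $2T\delta\|M\|^2$. The spectral norm is at most the geometric mean of the largest row sum and the largest column sum. Therefore
$$\|M\|\le\sqrt2\Big(C_1+\delta\big(1+2C_1\sqrt{2T}\big)\|M\|\Big),$$
and $\|M\|\le2C_1$ for small $\delta$.

In particular, each row of $M$ has norm at most $2C_1$, for every choice of the $\pi^{(i)}$. So (5.1) applies with $V=4C_1^2$ to each function $\pm\sigma_k^j(\pi)$, whenever the walks $\pi_i$ are independent. Choose $C_0$ such that $\Lambda\ge10$ and $2Tn\exp(-\Lambda^2/(8C_1^2))\le\frac12$ for all $n$. Then
$$\mathbb P\big(|\sigma_k^j-\mathbb E\sigma_k^j|\le\Lambda\ \text{ for all }k,j\big)\ge\tfrac12.\tag{5.3}$$

*Removing the mean.* By Lemma 5.1, there are distributions $\nu_{ij}^\pm$ on $\Pi(a_i)$ whose means are $\pm\frac1{25}$ times the $j$-th unit vector. For $\beta\in[-\frac1{25T},\frac1{25T}]^{nT}$, draw the walks independently from
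$$\sum_{j=1}^T\Big[\Big(\frac1{2T}+\frac{25}2\beta_i^j\Big)\nu_{ij}^++\Big(\frac1{2T}-\frac{25}2\beta_i^j\Big)\nu_{ij}^-\Big].\tag{5.4}$$
Then $\mathbb E_\beta\pi=\beta$. The map $\Theta(\beta)=\mathbb E_\beta[\pi-\eta(\pi)]$ is continuous and sends the cube into itself. By Brouwer's theorem it has a fixed point $\beta^*$. There we have $\mathbb E\eta=\beta^*-\Theta(\beta^*)=0$, and hence $\mathbb E\sigma^j=R\,\mathbb E\eta^j=0$. Now (5.3) proves the lemma. ∎

### 5.2. One stage

We first estimate the effect of changing the guide point.

**Lemma 5.3.** *Let $z^0$ be attached to $\tilde u$, and let $\hat u$ be joined to $\tilde u$ by a curve of length at most $\iota$. Put $\varrho_0=\varrho(\tilde u)$. With respect to $\hat u$,*
$$|\eta_i^0|\le4,\qquad\gamma\sqrt\varrho\,\sigma_i^0/p_i=O(\lambda\gamma),\qquad\varrho_0/\varrho=1+O(\lambda\gamma).$$

*Proof.* We drop the index $i$ and mark quantities belonging to $\tilde u$ by a tilde. Per unit of length, $\ln p$ and $\ln\sqrt\xi$ change at rate at most $1$, and $\ln d$ at rate at most $\sqrt\xi/p$. Thus $\tilde p/p$ and $\varrho_0/\varrho$ are $1+O(\iota)$, and $t=\ln(d/\tilde d)$ satisfies
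$$|t|\le2\iota\sqrt{\xi(\hat u)}/p=2\lambda\gamma\sqrt\varrho/p.$$
Put $P=\tilde p+\gamma\sqrt{\varrho_0}\,\tilde\sigma$ and $Q=\gamma\sqrt{\varrho_0}\,\tilde\eta$. Since $z^0$ is attached, $P=p(1+O(\lambda\gamma))$ and $|Q|\le\frac72\gamma\sqrt{\varrho_0}$. By (4.2),
$$p+\gamma\sqrt\varrho\,\sigma^0=P\cosh t-Q\sinh t,\qquad\gamma\sqrt\varrho\,\eta^0=Q\cosh t-P\sinh t.$$
The first equality gives the estimate for $\sigma^0$. The second gives $|\eta^0|\le\frac72+O(\lambda)\le4$. ∎

**Lemma 5.4.** *Every stage of Algorithm 4.1 can be performed. Its segments are balanced and lie in $\mathcal N_\Psi(\tau)$, and $z^T$ is attached to $\hat u$.*

*Proof.* The initial point is attached to $u^0$, so by induction Lemma 5.3 applies. Fix $i$, drop it from the notation, and consider the box $|\sigma^j|\le3\Lambda$, $|\eta^j|\le21$, $1\le j\le T$. With $\varrho_j=\varrho$ for $j\ge1$, define for $0\le j\le T$
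$$a_j=\frac{\gamma\sqrt\varrho\,\sigma^j}{p},\qquad H_j=\frac{\varrho_j}{\varrho}+\gamma^2(\eta^j)^2.$$
We have $\sqrt\varrho/p\le\lambda/\Lambda$ and $\gamma\le\lambda$. Hence $a_j$ and $H_j-1$ have $C^2$ norm $O(\lambda\gamma)$ on the box. For $j=0$ they are constants, and this is Lemma 5.3. In particular $x^j,s^j>0$ and $x^js^j>\varrho_j$ on the box, and
$$\frac{v^j}{p}=\sqrt{(1+a_j)^2-\frac{\varrho}{p^2}H_j}.$$
Put $S_j=1+a_j+v^j/p$. Then $1+a_j-v^j/p=(\varrho/p^2)H_j/S_j$. Factoring the difference of squares in $\varphi^j$, we get
$$\varphi^j=\frac1{\gamma^2}\,(S_j-S_{j-1})\Big(\frac{H_j}{S_j}-\frac{H_{j-1}}{S_{j-1}}\Big).\tag{5.5}$$
The numbers $S_j$ and $H_j/S_j$ are the values at $(a_j,H_j)$ of two functions that do not depend on $j$. Since $\varrho/p^2\le\lambda^2$, their first two derivatives near $(0,1)$ are bounded by absolute constants. So both brackets in (5.5) have $C^2$ norm $O(\lambda\gamma)$, and $\varphi^j$ has $C^2$ norm $O(\lambda^2)$. This holds however large $p$ is.

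For a walk $\pi\in\Pi(\eta^0)$ with signs $\chi^l$, put
$$g^j_\pi=\sum_{l\le j}\chi^l\Big(\sqrt{\ell_l^2+\varphi^l}-\ell_l\Big).$$
Multiply this map by a $C^2$ cutoff, with absolutely bounded derivatives, that vanishes outside the box and equals $1$ when all $|\sigma^j|\le2\Lambda$ and $|\eta^j|\le20$. For small $\lambda$, the resulting maps satisfy the assumptions of Lemma 5.2.

The solution given by that lemma has $|\sigma^j|\le\Lambda$, $|\eta^j|\le19+\delta$ and $|\eta^T|\le3+\delta$. The cutoff equals $1$ there, so (4.3) holds and $z^T$ is attached. Finally, $\vartheta\le25\lambda^2\sqrt\tau\varrho$ and $\varrho_0\ge\varrho/2$, so Lemma 3.1 applies. ∎

### 5.3. Number of steps

The next lemma is the converse estimate.

**Lemma 5.5.** *If $[z,z']\subset\mathcal N_\Psi(1)$, then the length of $[u,u']$ in the norm (1.3) is at most $130+5|\ln(\rho'/\rho)|$.*

*Proof.* At a point of the segment, let $k_i$ be the spectral radius of $Z_i^{-1}\Delta Z_i$. Then $|\Delta x_i|\le k_ix_i$ and $|\Delta s_i|\le k_is_i$. For $f_\pm=(x_i^{-1/2},\pm s_i^{-1/2})^T$, we have
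$$\Big|\frac{\Delta x_i}{x_i}-\frac{\Delta s_i}{s_i}\Big|=|f_+^T\Delta Z_if_-|\le k_i\sqrt{(f_+^TZ_if_+)(f_-^TZ_if_-)}=2k_i\sqrt{\frac{r_i}{x_is_i}}.$$
By (2.1), $r_i\le25\xi$. So the norm (1.3) of $\Delta u$ at this point is at most $5\max_ik_i$.

Orient the segment so that $q=r_0(z')/r_0(z)\le1$. Let $\nu_1,\nu_2>0$ be the eigenvalues of $Z_i(z)^{-1}Z_i(z')$. Using (2.1) and the fact that $r_0$ is affine, we obtain
$$(1+\nu_1)(1+\nu_2)=\frac{4r_i(\frac{z+z'}2)}{r_i(z)}\le4\cdot25^2,\qquad\nu_1\nu_2=\frac{r_i(z')}{r_i(z)}\ge\frac q{25^2}.$$
Thus, for every $i$, both eigenvalues lie between $\nu_-=q/(4\cdot25^4)$ and $\nu_+=4\cdot25^2$. At $z+\alpha\Delta z$ this gives
$$\max_ik_i\le\frac{\nu_+-1}{1+\alpha(\nu_+-1)}+\frac{1-\nu_-}{1-\alpha(1-\nu_-)}.$$
The integral of the right-hand side over $[0,1]$ is $\ln(16\cdot25^6/q)$. It remains to use $q\ge\rho'/(25\rho)$ and $\ln(16\cdot25^7)<26$. ∎

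We can now state the main result.

**Theorem 5.6.** *There is an absolute constant $C$ such that, for every problem, every $u^0\in\mathcal F^+$, $\varepsilon>0$ and $\tau\in(0,1]$,*
$$\frac{\mathcal D(u^0,\varepsilon)}{134}\ \le\ N_\tau(u^0,\varepsilon)\ \le\ C\tau^{-1/4}\sqrt{\ln(n+1)}\,\big(1+\mathcal D(u^0,\varepsilon/2)\big).$$
*The upper bound is achieved by a polygon whose vertices are centres and whose segments are balanced. Moreover, let a polygon in $\mathcal N_\Psi(\tau)$, not necessarily moderate, lead from $u^0$ to gap at most $\varepsilon$, and let $\rho_0,\dots,\rho_k$ be the mean residuals at its vertices. Then*
$$130k+5\sum_{l=1}^k|\ln(\rho_l/\rho_{l-1})|\ge\mathcal D(u^0,\varepsilon).$$

*Proof.* Both lower bounds follow by summing Lemma 5.5 over the segments.

For the upper bound, apply Algorithm 4.1 to a curve of length $L\le1+\mathcal D(u^0,\varepsilon/2)$ that ends with gap at most $\varepsilon/2$. By Lemmas 5.3 and 5.4, the result is a moderate polygon in $\mathcal N_\Psi(\tau)$ with $11\lceil L/\iota\rceil$ segments. Its last vertex is attached to the end of the curve. Hence $x_is_i\le(1+2\lambda\gamma)^2p_i^2\le2p_i^2$ there, and the gap is at most $\varepsilon$. ∎

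### 5.4. Cost of a stage

The construction is effective once the guide points are given. We count real arithmetic operations, including square roots, and take a piecewise polynomial cutoff.

**Proposition 5.7.** *A stage can be carried out by a randomized procedure with one factorization of $AD^2A^T$ and an expected number $O(n\ln^2(n+1))$ of multiplications by $R$, each costing $O(mn)$ operations. The segments are then only approximately balanced. They still lie in $\mathcal N_\Psi(\tau)$, their vertices are exact centres, and $z^T$ is attached.*

*Proof.* We use the notation of Lemma 5.2. The matrix with columns
$$[\eta(\pi^{(i)})-\pi^{(i)}]-[\eta(\pi)-\pi]$$
equals $E'+JM+Q$, where $E'$ has orthogonal columns of norm at most $2\delta$. Its norm is therefore $O(\delta)$. For fixed $j$, by (5.4), the matrix with columns $\partial\Theta/\partial\beta_i^j$ is $25/2$ times the expected difference of two such matrices. So $\Theta$ is a $\frac12$-contraction for small $\delta$.

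Iterate $\Theta$ from $\beta=0$ for $O(\ln(n+1))$ rounds. Replace each expectation by an average of $n$ samples, and each $\eta(\pi)$ by $O(\ln(n+1))$ steps of its fixed-point iteration. The iterates stay in the cube. Since $\|g_\pi\|^2\le n\delta^2$, each round has expected error at most $1$. Hence $\mathbb E\|\beta-\beta^*\|\le3$ at the end. With probability at least $\frac12$, we then have $\|\mathbb E_\beta\eta\|=\|\beta-\Theta(\beta)\|\le9$.

Draw one more $\pi$, compute $\eta(\pi)$ within $\delta$, and put $\sigma^j=R\eta^j$. Accept if all $\|\sigma^j\|_\infty\le2\Lambda$, and restart otherwise. By (5.3) and $\Lambda\ge10$, the acceptance probability is at least $\frac14$.

The accepted points are exactly feasible and satisfy the bounds in Algorithm 4.1. They solve the first equation of (4.3) with Euclidean error $O(\delta)$. So Lemma 3.1 applies to the centres $z(u^j,\varrho)$ with $\|f\|=O(\delta)\gamma^2\varrho$. ∎

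## 6. Consequences and examples

In this section $\tau$ is fixed, and the constants in upper bounds may depend on it. Every strictly feasible curve gives such a bound. We begin with the central path $u(\mu)$, on which $xs=\mu e$.

**Corollary 6.1.** *For $\mu_0>\mu_1>0$,*
$$N_\tau(u(\mu_0),2n\mu_1)=O\left(\sqrt{\ln(n+1)}\Big[1+\ln\frac{\mu_0}{\mu_1}+\int_{\mu_1}^{\mu_0}\|\mu\,x'(\mu)s'(\mu)\|_\infty^{1/2}\frac{d\mu}\mu\Big]\right).$$
*If $A$ is block diagonal with at most $k$ columns per block, the same quantity is $O\big(\sqrt{k\ln(n+1)}\,(1+\ln(\mu_0/\mu_1))\big)$.*

*Proof.* Put $f=\mu x'/x$ and $g=\mu s'/s$, so that $f+g=e$. The speed with respect to $\ln\mu$ is $\frac12\max\{1,\|f-g\|_\infty\}$, and $(f-g)^2=e-4\mu x's'$. In the block diagonal case, $f$ and $g$ are orthogonal within each block, so $\|f-g\|_\infty\le\sqrt k$. ∎

Next we use the segment from the starting point to a solution. This needs no assumption on $A$.

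**Corollary 6.2.** *Let $\kappa=\max_{i,j}x_i^0s_i^0/(x_j^0s_j^0)$ and $\varepsilon=\theta\,(x^0)^Ts^0$ with $0<\theta<1$. Suppose that an optimal pair satisfies $x^*\le Bx^0$ and $s^*\le Bs^0$, where $B\ge1$. Then*
$$N_\tau(u^0,\varepsilon)=O\Big(\sqrt{\kappa B\ln(n+1)/\theta}\Big).$$
*If also $x^*/x^0+s^*/s^0\ge e/B$, then $N_\tau(u^0,\varepsilon)=O\big(B\sqrt{\kappa\ln(n+1)}\,\ln(2/\theta)\big)$.*

*Proof.* On the segment $tu^0+(1-t)u^*$, the gap is $t(x^0)^Ts^0$ and $\xi\ge t^2\xi(u^0)$. Fix $i$. By symmetry assume $s_i^*=0$, and put $X=x_i^*/x_i^0$ and $f=t+(1-t)X$. Then
$$\frac{\dot s_i}{s_i}=\frac1t,\qquad\frac{\dot s_i}{s_i}-\frac{\dot x_i}{x_i}=\frac X{tf},\qquad\frac{x_is_i}{\xi}\le\frac{\kappa f}t.$$
Since $f\ge(1-t)X$, the speed is at most $t^{-1}+\frac12\sqrt{\kappa B}\,t^{-3/2}(1-t)^{-1/2}$.

Under the second assumption we have $\xi\ge t\xi(u^0)/B$, and the speed is at most $t^{-1}+\frac12\sqrt\kappa B\,t^{-1}(1-t)^{-1/2}$. In both cases, integrate over $[\theta/2,1]$. ∎

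The freedom to move the target is essential for these bounds. Take $n/2$ independent copies of
$$\min\{x_1:\ x_1+x_2=2,\ x\ge0\},$$
each started at the central point $x=(\frac23,\frac43)$, $s=(2,1)$. The initial gap is $4n/3$, and the greedy IPA has $v=0$ throughout.

**Proposition 6.3.** *For this problem, $N_\tau(u^0,n/3)=O(\sqrt{\ln n})$. Every polygon in $\mathcal N_\Psi(1)$ with $v=0$ that leads from $z(u^0,\frac43)$ to gap at most $n/3$ has $\Omega(n^{1/4})$ segments. In particular, this holds for the greedy IPA.*

*Proof.* The upper bound follows from Corollary 6.1. For the lower bound, let $n$ be large. By (2.1), the polygon ends with $\rho\le1$. Consider a piece of one segment on which $\rho\in[1,\frac43]$, and let $\Delta\rho$ be the change of $\rho$ on it. Since $\rho$ is affine there, (3.1) and (2.1) give $\|\Delta x\Delta s\|=O(1)$.

By (2.1), at least $n/4$ blocks have both products $x_is_i$ within $O(n^{-1/2})$ of $\rho$ at both ends of the piece. A block is a smooth function of its two products. When both equal $\rho$, we have
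$$\rho=\frac{2s_2(1+s_2)}{1+2s_2},\qquad x_1=\frac{2s_2}{1+2s_2},\qquad s_1=1+s_2.$$
So $x_1$ and $s_1$ have positive derivatives with respect to $\rho$ on $[1,\frac43]$. Thus either $\Delta\rho=O(n^{-1/2})$, or $|\Delta x_1\Delta s_1|=\Omega((\Delta\rho)^2)$ in $n/4$ blocks. In both cases $\Delta\rho=O(n^{-1/4})$. ∎

Finally, we show that free targets cannot improve (2.3) in the worst case. Here the polygon need not be moderate.

**Theorem 6.4.** *Let $n\ge101$ and $0<t<\frac13$. For the problem $\min\{x_n:e^Tx=1,\ x\ge0\}$, take the starting point*
$$x_i^0=\frac t{n-1},\quad s_i^0=t\quad(i<n),\qquad x_n^0=1-t,\quad s_n^0=1+t.$$
*Its gap is $1$, and $\ln\mu^*=2\ln(1/t)+O(1)$. Every polygon in $\mathcal N_\Psi(1)$ from this point, with any initial target, to gap at most $\frac12$ has at least*
$$\frac{\sqrt{n-1}}{15}\,\ln\frac1{3t}$$
*segments.*

*Proof.* We have $\xi(u^0)=t^2/(n-1)$, which gives the value of $\mu^*$. At any feasible point, $s_i=-y$ for $i<n$ and $s_n=1-y$. By (2.1),
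$$(n-1)r_n\le25\sum_{i<n}x_is_i=25(1-x_n)(s_n-1)\le\tfrac{25}4(s_n-x_n)^2.$$
Consider the map $P(z)=(s_n-x_n,\,2v_n)/(s_n+x_n)$, and let $\psi>0$ be its first coordinate. This map sends segments to segments, and on $\mathcal N_\Psi(1)$
$$0<1-\|P\|^2=\frac{4r_n}{(s_n+x_n)^2}\le\frac{25\psi^2}{n-1}.$$
Let $P',P''$ be the images of consecutive vertices. At their midpoint, $1-\|P\|^2\ge\|P'-P''\|^2/4$. Hence
$$|\psi'-\psi''|\le\frac5{\sqrt{n-1}}(\psi'+\psi''),\qquad\text{and so}\qquad\Big|\ln\frac{\psi''}{\psi'}\Big|\le\frac{15}{\sqrt{n-1}}.$$
Initially $\psi=t$. At the end $x_n\le\frac12$ and $s_n\ge1$, so $\psi\ge\frac13$. ∎

## 7. Conclusion

The neighbourhood $\mathcal N_\Psi(\tau)$ measures the residuals in a Euclidean way. Nevertheless, for fixed $\tau\le1$, the least number of moderate straight steps in it is governed by the max-norm distance $\mathcal D$, up to a factor $O(\sqrt{\ln n})$. Correctors are not needed to attain this count, and the greedy rule can miss it by a power of $n$.

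Algorithm 4.1 needs a guide curve, and its stages cost more than iterations of the greedy IPA. We therefore claim no gain in running time, and a cheap local rule for nearly balanced steps remains to be found. We also do not know whether the factor $\sqrt{\ln n}$ is necessary, or whether $\mathcal D$ can be of order $\sqrt n$ per halving of the gap when the starting point is central.
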